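# A sharp identifiability bound for exit wave reconstruction without ground truth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned methods for exit wave reconstruction are trained on pairs of waves and images, although a microscope delivers only the images. We ask how much of the distribution of the waves is determined by the distribution of the images. We use the phase retrieval model of Atwi and Berkels on $N$ pixels, with an arbitrarily weak Gaussian background added to the wave before imaging. Two defocused images do not determine a typical wave. We show that they nevertheless determine the Gaussian-damped moments of every wave distribution up to order $N-2$, and that they fail at order $N-1$. A single pixel of a third image then determines the whole distribution up to a global phase. In particular, for sparsity at most $N-3$, two images identify a sparsifying dictionary whenever the waves themselves do. Without the background, this is false even for a complete focal series. We also prove finite-sample estimates, including a generalization bound that needs no ground truth and does not depend on the network depth.

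**Keywords:** Phase retrieval; TEM imaging; unsupervised learning; dictionary learning; identifiability; generalization error.

## 1 Introduction

A transmission electron microscope (TEM) records the squared modulus of an electron wave. The wave leaving the specimen, the *exit wave*, therefore has to be computed, usually from several images taken at different defocus [4]. Each image exposes the specimen to more electrons, so it is desirable to use few of them and to compensate with prior knowledge learned from data.

Atwi and Berkels [1] model this knowledge as sparsity in an unknown unitary dictionary, which they learn by training an unfolded proximal gradient algorithm. Extending [2], they prove a generalization bound of order $N\sqrt{KL/m}$ for $N$ pixels, $K$ images per specimen, $L$ layers and $m$ training samples. Each training sample contains the true exit wave, which is the quantity that cannot be measured. This raises the question studied here: what do the images alone reveal about the distribution of the waves, and how large must $K$ be to find the dictionary?

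For $K=2$, one cannot reconstruct the waves first without a prior, because a generic wave shares both images with another wave [6]. Our answer relies on a Gaussian background, with covariance $\Sigma$, that is added to the wave $u$ before the phase is lost. Apart from finitely many defocus differences, the distribution of two images determines

$$
\mathbb E\big[e^{-u^*\Sigma^{-1}u}\,(uu^*)^{\otimes j}\big]\qquad\text{for all } j\le N-2,\quad\text{but not for } j=N-1 .
$$

No assumption is made on the distribution of $u$ (Theorem 2). These moments suffice to recognize every dictionary in which $u$ is $(N-3)$-sparse (Corollary 1). Section 6 gives finite-sample versions.

## 2 Forward Model and Learning Problem

### 2.1 Focal Series with a Background

Let $n\ge4$ be even, let $\mathbb G=\mathbb Z_n^2$ be the pixel grid, and put $N=n^2$. Vectors in $\mathbb C^N$ are indexed by $\mathbb G$, and $\mathcal F$ is the unitary discrete Fourier transform. Moduli and quotients of vectors are taken entrywise.

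The measurement operators of [1] are $A_j=\mathcal F^{-1}\operatorname{diag}(w_j)$. We use coherent transfer functions without aperture,

$$
w_j(k)=w(k)e^{it_j|k|^2},\qquad k\in\{-n/2,\dots,n/2-1\}^2 .
$$

Here $w$ is known, $|w|=1$, and $t_j\in\mathbb R/2\pi\mathbb Z$ is the defocus relative to the first image. Since $A_1$ is unitary, we may express all waves in the coordinates of the first image plane. The image at defocus $t$ is then

$$
g_t=|P_t\psi|^2,\qquad P_t=e^{it\Delta},\qquad \Delta=\mathcal F^{-1}\operatorname{diag}(|k|^2)\mathcal F .
$$

**Assumption 1.** The imaged wave is $\psi=u+\eta$, and it is the same in all images of one specimen. The specimen wave $u$ has an arbitrary law $\mu$ on $\mathbb C^N$. The background $\eta$ is independent of $u$ and has density $\gamma_\Sigma(\eta)=\pi^{-N}(\det\Sigma)^{-1}e^{-\eta^*\Sigma^{-1}\eta}$, where $\Sigma$ is known and positive definite.

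The background is our addition to the model of [1]. It is an idealization of the wave scattered by an amorphous support film. The *damped moment of order $j$* is

$$
\mathfrak m_j(\mu)=\int e^{-u^*\Sigma^{-1}u}\,(uu^*)^{\otimes j}\,d\mu(u).
$$

We say that some measurements *determine* a quantity if it agrees for any two laws $\mu$ that give the same joint distribution of those measurements.

### 2.2 Measurement Spaces

A *measurement space* $\mathcal M$ is a complex span of Hermitian matrices that contains $I$. Its measurements are the numbers $\psi^*\Lambda\psi$ with $\Lambda\in\mathcal M$. Observing $(g_0,g_t)$ is equivalent to observing the measurements of

$$
\mathcal M_t=\{\operatorname{diag}(r)+P_t^*\operatorname{diag}(r')P_t:\ r,r'\in\mathbb C^N\}.
$$

The value $t_*=\pi/n$ is particularly convenient. Since $n$ is even, $e^{i\pi|k|^2/n}$ is well defined on $\mathbb G$. Completing the square shows that $P_{t_*}$ is a unimodular multiple of $D\mathcal F^{-1}D$, where $D=\operatorname{diag}(e^{-i\pi|a|^2/n})$. Consequently,

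$$
\mathcal M_{t_*}=D^*\mathcal M_*D,\qquad \mathcal M_*=\Big\{\operatorname{diag}(r)-\sum_{p\ne0}c_pT_p\Big\},\qquad (T_px)_b=x_{b+p}.\tag{2.1}
$$

Thus, after the unitary substitution $\psi\mapsto D\psi$, the measurement space consists of sums of a diagonal and a circulant matrix.

### 2.3 Learning without Ground Truth

For linear inverse problems, Tachella, Chen and Davies [11] give conditions under which a signal model can be learned from measurements alone, using several operators or a known invariance. A background does not help there, since it reveals nothing about the null space. For phase retrieval, Sechaud et al. [10] exploit translation invariance experimentally and leave a theory for future work. Tillmann, Eldar and Mairal [12] learn a dictionary from phaseless data. Their guarantee concerns stationary points of the objective and does not address identifiability.

Recovering structure from image correlations goes back at least to Kam [8]. Recently, Hohage, Karimi and Müller [7] proved uniqueness for a fixed object from intensity correlations under partially coherent illumination. In our problem, the unknown is an arbitrary distribution of objects.

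For individual waves, Flammia, Silberfarb and Caves [6] show that $2N-1$ quadratic measurements leave a generic wave ambiguous, whereas a suitably designed set of $2N$ does not. Two images have equal total intensity, so they provide at most $2N-1$ independent measurements. Lemma 4 below is an integral form of their parity argument. Our main task is to show that this ambiguity does not affect any damped moment of order below $N-1$.

## 3 Preliminaries

We first translate the statistical question into an algebraic one. Let $\mathcal P_j$ be the space of polynomials $S(x,\xi)$ that are homogeneous of degree $j$ in each of $x,\xi\in\mathbb C^N$, and abbreviate $S(\psi)=S(\psi,\bar\psi)$. Write

$$
S(x,\xi)=\sum_{\mathbf a,\mathbf b}S_{\mathbf a\mathbf b}\prod_{i=1}^j x_{a_i}\xi_{b_i},
\qquad
S[R]:=\sum_{\mathbf a,\mathbf b}S_{\mathbf a\mathbf b}\prod_{i=1}^j R_{a_ib_i},
$$

with coefficients symmetric in $\mathbf a$ and in $\mathbf b$. Then $S[x\xi^\top]=S(x,\xi)$. For positive definite $\Lambda$, the complex Gaussian moment formula [9] reads

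$$
\int_{\mathbb C^N} S(\psi)\,e^{-\psi^*\Lambda\psi}\,d\psi=\frac{\pi^N j!}{\det\Lambda}\,S[\Lambda^{-1}].\tag{3.1}
$$

**Definition 1.** A form $S\in\mathcal P_j$ is *invisible* for a space of matrices $\mathcal M$ if $S[\operatorname{adj}\Lambda]=0$ for all $\Lambda\in\mathcal M$, where $\operatorname{adj}$ denotes the adjugate.

This notion is compatible with unitary changes of coordinates.

**Lemma 1.** *Let $\mathcal M$ be a measurement space with no nonzero invisible form in $\mathcal P_0,\dots,\mathcal P_k$. Then its measurements determine $\mathfrak m_0,\dots,\mathfrak m_k$. If this holds for every $k$, they determine the law of $uu^*$.*

*Proof.* The density $f=\mu*\gamma_\Sigma$ of $\psi$ has bounded derivatives of all orders. Let $f_j\in\mathcal P_j$ be the part of bidegree $(j,j)$ of its Taylor series at the origin. For positive definite $\Lambda\in\mathcal M$ and $\varepsilon\to0$, Taylor's theorem and (3.1) give

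$$
\varepsilon^{-2N}\,\mathbb E\,e^{-\psi^*\Lambda\psi/\varepsilon^2}
=\int e^{-\psi^*\Lambda\psi}f(\varepsilon\psi)\,d\psi
=\frac{\pi^N}{\det\Lambda}\sum_{j=0}^k j!\,f_j[\Lambda^{-1}]\,\varepsilon^{2j}+\mathcal O(\varepsilon^{2k+1}).
$$

Terms of unequal bidegree integrate to zero. The left side depends only on the distribution of the measurements. If a second law, with density $\tilde f$, gives the same distribution, then $(f_j-\tilde f_j)[\operatorname{adj}\Lambda]$ vanishes on an open set of Hermitian $\Lambda\in\mathcal M$. Being a polynomial, it vanishes on $\mathcal M$. Hence $f_j=\tilde f_j$ for $j\le k$.

Next,

$$
e^{\psi^*\Sigma^{-1}\psi}f(\psi)=\gamma_\Sigma(0)\int e^{-u^*\Sigma^{-1}u}\,e^{2\operatorname{Re}(u^*\Sigma^{-1}\psi)}\,d\mu(u).\tag{3.2}
$$

On the left, the part of bidegree $(j,j)$ is determined by $f_0,\dots,f_j$. On the right, it is

$$
\frac{\gamma_\Sigma(0)}{(j!)^2}\int e^{-u^*\Sigma^{-1}u}\,|u^*\Sigma^{-1}\psi|^{2j}\,d\mu(u),
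$$

and knowing this polynomial is equivalent to knowing $\mathfrak m_j(\mu)$.

Finally, let $\bar\mu$ be the average of $\mu$ over global phases. The $\mathfrak m_j$ give all moments of $e^{-u^*\Sigma^{-1}u}d\bar\mu$, since those of unequal bidegree vanish. This measure has Gaussian tails and is therefore determined by its moments. It determines $\bar\mu$ and hence the law of $uu^*$. ∎

## 4 Invisible Forms

In this section, we bound the degree of an invisible form from below and then attain the bound. If $\Lambda$ has rank $N-1$ and $\Lambda x=\Lambda^\top\xi=0$ with $x,\xi\neq0$, then $\operatorname{adj}\Lambda$ is a nonzero multiple of $x\xi^\top$. We call $(x,\xi)$ a *null pair* of $\mathcal M$ if such a $\Lambda$ exists in $\mathcal M$. Every invisible form vanishes at every null pair.

For a matrix $W$ and a vector $x$ without zero entries, put

$$
\Lambda=\operatorname{diag}(Wx/x)-W.\tag{4.1}
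$$

Then $\Lambda x=0$, and $\Lambda^\top\xi=0$ holds if and only if

$$
x_b(W^\top\xi)_b-\xi_b(Wx)_b=0\qquad\text{for all }b\ne0.\tag{4.2}
$$

The equation for $b=0$ is redundant, because the left sides sum to zero over $\mathbb G$. For $W=\sum_{p\ne0}c_pT_p$, condition (4.2) becomes $B(x,\xi)c=0$, where

$$
B(x,\xi)=\big(x_b\xi_{b-p}-\xi_bx_{b+p}\big)_{b,p\ne0}.
$$

Let $J=\det B\in\mathcal P_{N-1}$. Since $B(x,e_0)$ is diagonal,

$$
J(x,e_0)=\prod_{b\ne0}x_b.\tag{4.3}
$$

**Remark 1.** We will use the following degeneration twice. Fix distinct $a,a'\ne0$. Let $x^0$ vanish at $a,a'$ and equal one elsewhere, and substitute

$$
x=x^0+\varepsilon(Xe_a+Ye_{a'}),\qquad \xi=e_0+\varepsilon(e_a+e_{a'}).\tag{4.4}
$$

Divide rows $a$ and $a'$ of $B$ by $\varepsilon$ and let $\varepsilon\to0$. These rows converge to $(X\delta_{ap}-x^0_{a+p})_p$ and $(Y\delta_{a'p}-x^0_{a'+p})_p$. Every other row $b$ converges to $(\delta_{bp})_p$. Since $a+a'\notin\{a,a'\}$, it follows that

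$$
J=\varepsilon^2\big[(X-x^0_{2a})(Y-x^0_{2a'})-1\big]+\mathcal O(\varepsilon^3).\tag{4.5}
$$

**Lemma 2.** *We have $J=J_1J_2$, where $J_1$ is irreducible and has degree $N-1$ in $x$, while $J_2$ depends only on $\xi$ and $J_2(e_0)\ne0$.*

*Proof.* Factors of $J$ are homogeneous in $x$. Suppose that $J=F_1F_2$, with both factors of positive degree in $x$. By (4.3), there are distinct $a,a'\neq0$ such that $x_a$ divides $F_1(x,e_0)$ and $x_{a'}$ divides $F_2(x,e_0)$. Both factors then vanish at $(x^0,e_0)$.

Under (4.4), we obtain $F_i=\varepsilon\ell_i(X,Y)+\mathcal O(\varepsilon^2)$ with affine functions $\ell_i$. Thus the bracket in (4.5) equals $\ell_1\ell_2$, which is impossible for a nondegenerate conic. Hence exactly one irreducible factor of $J$, counted with multiplicity, involves $x$. The last claim follows from (4.3). ∎

Let $\mathcal Z=\{J_1=0\}\subset\mathbb C^{2N}$. For $\xi$ close to $e_0$, the equations $J=0$ and $J_1=0$ are equivalent.

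**Lemma 3.** *There is a nonempty set $\Omega\subset\mathcal Z$, relatively open in the Euclidean topology, that consists of null pairs of $\mathcal M_*$ for which $x$ has no zero entry.*

*Proof.* Take $a=(1,0)$, $a'=(0,1)$ and $c^0=e_a+e_{a'}$. For the matrix (4.1) with $W=\sum c_pT_p$, we have

$$
\big(\Lambda\operatorname{diag}(x)v\big)_b=\sum_{p\ne0}c_p\,x_{b+p}\,(v_b-v_{b+p}).\tag{4.6}
$$

The right side defines a matrix that is polynomial in $(x,c)$. We claim that at $(x^0,c^0)$ its kernel consists of the constant vectors.

It suffices to consider a real $v$ in the kernel. If $v$ is maximal at $b$, then it is also maximal at each of $b+a$ and $b+a'$ that lies outside $\{a,a'\}$. From every $b$, one can reach $0$ by such steps. On a coordinate axis, move along that axis. Elsewhere, move to $(n-1,n-1)$ without meeting an axis, then to $(0,n-1)$, and then to $0$. Hence $\max v=v_0$, and likewise $\min v=v_0$. This proves the claim. Therefore $\Lambda$ has rank $N-1$ whenever $(x,c)$ is close to $(x^0,c^0)$ and $x$ has no zero entry.

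Now use (4.4) with $Y=2$. Since $x^0_{2a}=x^0_{2a'}=1$, equation (4.5) shows that $J$ has a root $X(\varepsilon)\to2$. Along these roots, the rescaled matrix of Remark 1 converges to a matrix with kernel $\mathbb Cc^0$, because its block on $\{a,a'\}$ is $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$.

Fix a small $\varepsilon\ne0$, and let $\Omega$ be a small neighborhood in $\mathcal Z$ of the resulting point. On $\Omega$, the vector $x$ is close to $x^0$ and has no zero entry, and the singular matrix $B$ has a kernel vector $c$ close to $c^0$. The matrix (4.1) then lies in $\mathcal M_*$, has rank $N-1$, and satisfies $\Lambda x=\Lambda^\top\xi=0$. ∎

**Theorem 1.**

1. *For $j\le N-2$, no nonzero form in $\mathcal P_j$ is invisible for $\mathcal M_*$.*
2. *If $M\notin\mathcal M_*$, no nonzero form of any degree is invisible for $\mathcal M_*+\mathbb CM$.*

*Proof.* An invisible form $S$ vanishes on $\Omega$. Since $\mathcal Z$ is irreducible, $\Omega$ is Zariski dense in it, so $J_1$ divides $S$. Comparing degrees in $x$ proves the first claim.

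For the second claim, subtract an element of $\mathcal M_*$ so that row $0$ and the diagonal of $M$ vanish. Some row $a\ne0$ remains nonzero. For $W=\sum c_pT_p+c'M$, condition (4.2) is a linear system in $(c,c')$ with the $(N-1)\times N$ matrix

$$
B^+=\Big(B\ \Big|\ \big(x_b(M^\top\xi)_b-\xi_b(Mx)_b\big)_{b\ne0}\Big).
$$

We show that $B^+$ has full rank somewhere on $\mathcal Z$. Choose $x^1$ whose only zero entry is at $a$ and which satisfies $(Mx^1)_a\ne0$. Substitute $x=x^1+\varepsilon Xe_a$ and $\xi=e_0+\varepsilon e_a$, and divide row $a$ by $\varepsilon$. As $\varepsilon\to0$, each row $b\ne a$ converges to $x^1_b(\delta_{bp})_p$ followed by a zero. Row $a$ converges to $(X\delta_{ap}-x^1_{a+p})_p$ followed by $-(Mx^1)_a$. The limit has rank $N-1$ for every $X$. Moreover,

$$
\varepsilon^{-1}J\longrightarrow(X-x^1_{2a})\prod_{b\ne0,a}x^1_b,
$$

so $J$ has a root $X(\varepsilon)\to x^1_{2a}$. For small $\varepsilon\neq0$, this is the required point of $\mathcal Z$.

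By Zariski density, $B^+$ also has full rank at some point of $\Omega$. Its kernel there is spanned by $(c,0)$, with $c$ from Lemma 3. This kernel vector extends continuously to a neighborhood in $\mathbb C^{2N}$, and the matrix (4.1) keeps rank $N-1$ nearby. So the null pairs of $\mathcal M_*+\mathbb CM$ contain an open subset of $\mathbb C^{2N}$, and every invisible form is zero. ∎

The next lemma provides the obstruction in degree $N-1$.

**Lemma 4.** *Suppose that $P=P_t$ has no zero entry. Then there is a nonzero $Q\in\mathcal P_{N-1}$, with $Q(\psi)$ real, such that*

$$
\int F(g_0,g_t)\,Q(\psi)\,\gamma_{\rho I}(\psi)\,d\psi=0
$$

*for every $\rho>0$ and every bounded smooth function $F$ on $\mathbb R^{2N}$.*

*Proof.* Write $\psi_a=|\psi_a|e^{i\vartheta_a}$ and define $Q=\det(\partial g_{t,b}/\partial\vartheta_a)_{a,b\ne0}$. The entries

$$
\frac{\partial g_{t,b}}{\partial\vartheta_a}=i\,\overline{(P\psi)_b}\,P_{ba}\psi_a-i\,(P\psi)_b\,\overline{P_{ba}\psi_a}
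$$

are real and belong to $\mathcal P_1$. Since $P$ is unitary, its cofactor at $(0,0)$ is $\overline{P_{00}}\det P$. Hence

$$
Q(x,e_0)=i^{N-1}\det P\ \prod_b\overline{P_{b0}}\ \prod_{a\ne0}x_a\not\equiv0 .
$$

Fix $\vartheta_0$ and all moduli $|\psi_a|$. This fixes $g_0$, $\gamma_{\rho I}(\psi)$ and $\sum_bg_{t,b}$. On the torus of the remaining phases, $F\,Q\,d\vartheta$ is the pullback of a top-degree form on $\mathbb R^{N-1}$ under $(g_{t,b})_{b\ne0}$. That form is exact, so the integral over the torus vanishes by Stokes' theorem. Integrating over the fixed variables completes the proof. ∎

## 5 Identifiability via Damped Moments

We can now prove the main result.

**Theorem 2.** *There is a finite set $E\subset\mathbb R/2\pi\mathbb Z$, depending only on $n$ and not containing $t_*$, such that the following hold under Assumption 1.*

1. *For $t\notin E$, the images $(g_0,g_t)$ determine $\mathfrak m_j(\mu)$ for all $j\le N-2$.*
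2. *For $t\notin E$, there are mutually singular laws $\mu_+$ and $\mu_-$ that give the same distribution of $(g_0,g_t)$ and satisfy $\mathfrak m_{N-1}(\mu_+)\ne\mathfrak m_{N-1}(\mu_-)$.*
3. *For almost every $(t,t')$, the images $(g_0,g_t)$ together with the single pixel $g_{t',0}$ determine the law of $uu^*$. For $t=t_*$, only finitely many $t'$ are excluded.*

*Proof.* For fixed $j$, consider the linear map

$$
\mathcal P_j\to\mathbb C[r,r'],\qquad S\mapsto S\big[\operatorname{adj}\big(\operatorname{diag}(r)+P_t^*\operatorname{diag}(r')P_t\big)\big].
$$

Its matrix entries are trigonometric polynomials in $t$. For $j\le N-2$, it is injective at $t_*$ by (2.1) and Theorem 1. Some maximal minor is thus a nonzero trigonometric polynomial, and injectivity fails for only finitely many $t$. Likewise, the entries of $P_t$ are nonzero at $t_*$ and have finitely many zeros. Let $E$ collect all these exceptions. The first claim follows from Lemma 1.

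For the second claim, take $Q$ from Lemma 4 and choose $\rho>\|\Sigma\|_{2\to2}$. Expanding $Q$ in Hermite polynomials gives a real differential operator $\mathcal D$ with constant coefficients such that $Q\gamma_{\rho I}=\mathcal D\gamma_{\rho I}$. The function $q=\mathcal D\gamma_{\rho I-\Sigma}$ then satisfies

$$
q*\gamma_\Sigma=Q\gamma_{\rho I}.
$$

Thus $q\ne0$, and Lemma 4 with $F=1$ gives $\int q=0$. Let $\mu_\pm$ be the normalized positive and negative parts of $q$. The two densities of $\psi$ differ by a nonzero multiple of $Q\gamma_{\rho I}$, so the image distributions agree by Lemma 4. The lowest Taylor term of this difference is a nonzero multiple of $Q$. By (3.2), the damped moments of order $N-1$ differ.

For the third claim, the additional pixel corresponds to $M_{t'}=P_{t'}^*e_0e_0^*P_{t'}$. Suppose that $M_{t'}\in\mathcal M_{t_*}$ for all $t'$. Differentiating at $t'=0$ gives $[e_0e_0^*,\Delta]\in\mathcal M_{t_*}$. This commutator vanishes outside row and column $0$. It has a nonzero off-diagonal entry, since $\Delta$ is a nonscalar circulant. But (2.1) forces the modulus of entry $(b,b+p)$, $p\neq0$, to be independent of $b$, which is a contradiction.

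Hence $M_{t'}\notin\mathcal M_{t_*}$ for all but finitely many $t'$, and Theorem 1 and Lemma 1 apply at $t=t_*$. For each $j$, the argument with minors now excludes only the zeros of a nonzero trigonometric polynomial in $(t,t')$. The union of these sets over $j$ has measure zero. ∎

We return to the sparse model of [1]. Call an invertible matrix $\Phi$ an *$s$-dictionary* for $\mu$ if $\Phi^{-1}u$ has at most $s$ nonzero entries almost surely.

**Corollary 1.** *Let $t\notin E$ and $s\le N-3$. Then $(g_0,g_t)$ determines the set of all $s$-dictionaries for $\mu$. In particular, if the law of the waves identifies a dictionary up to order and scaling of its columns, so does the law of two images. The same holds within the class of unitary dictionaries.*

*Proof.* The matrix $\Phi$ is an $s$-dictionary if and only if

$$
\int e^{-u^*\Sigma^{-1}u}\sum_{|I|=s+1}\ \prod_{i\in I}\big|(\Phi^{-1}u)_i\big|^2\,d\mu(u)=0 .
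$$

The left side is a linear function of $\mathfrak m_{s+1}(\mu)$, and $s+1\le N-2$. ∎

The corollary needs no incoherence of the dictionary and no independence of the coefficients.

**Remark 2.** Neither the second image nor the background can be omitted.

With one image and $\Sigma=\sigma^2I$, multiplying $u$ by a fixed diagonal unitary matrix leaves the image distribution unchanged, but in general changes the dictionary.

Without background, even the complete focal series is insufficient. The eigenspaces of $\Delta$ are closed under conjugation. Choose real orthonormal vectors $v,v'$ in the eigenspace $|k|^2=1$, and extend $\phi=(2v+iv')/\sqrt5$ to an orthonormal eigenbasis $\Phi$ of $\Delta$. For every $1$-sparse $z$ and every $t$,

$$
|P_t\Phi z|^2=|\Phi z|^2=|P_t\overline\Phi z|^2 .
$$

However, $|\langle\phi,\bar\phi\rangle|=3/5$, so $\bar\phi$ is not a multiple of a column of $\Phi$. If $z$ uses each column with positive probability, the waves identify the dictionary, while the images cannot distinguish $\Phi$ from $\overline\Phi$.

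## 6 Generalization Error Bound via Walk Expansions

Lemma 1 uses waves close to the origin, which are exponentially rare in $N$. We now estimate moments of low order from typical samples instead.

**Assumption 2.** We observe $m$ independent pairs $(g_0,g_{t_*})$. The background is white and normalized to $\Sigma=I$, and $\|u\|_2\le C_{\mathrm{in}}$.

We work in the coordinates of $\mathcal M_*$. For $(r,c)$ close to $(\mathbf 1,0)$, let

$$
R=\Big(\operatorname{diag}(r)^{-1}-\sum_{p\ne0}c_pT_p\Big)^{-1}.
$$

**Lemma 5.** *Let $j\ge1$, $N>72j^3$ and $a_1,b_1,\dots,a_j,b_j\in\mathbb G$. There are a positive integer $\kappa$ and a partial derivative $\partial$ at $(\mathbf 1,0)$, of order $3j$ in $r$ and $2j$ in $c$, such that*

$$
\partial\,(u^*Ru)^j=\kappa\prod_{i=1}^j\bar u_{a_i}u_{b_i}\qquad\text{for all }u\in\mathbb C^N .
$$

*Proof.* We first choose $v_1,\dots,v_j\in\mathbb G$ so that each of the $2j$ edges $a_i\to v_i\to b_i$ has a nonzero difference, realized by no other ordered pair of these vertices.

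Choose the $v_i$ independently and uniformly. Consider an equation $v_i-a_i=y'-y$, where $y,y'$ range over the $3j$ vertex symbols. If $y'$ is the symbol $v_i$, the equation forces the pair to be the given edge. Otherwise $v_i$ occurs with coefficient $1$ or $2$, so the equation holds with probability at most $4/N$. The edges $v_i\to b_i$ are treated in the same way. The total failure probability is at most $2j\cdot9j^2\cdot4/N<1$.

By the Neumann series, $u^*Ru$ is a sum over walks in $\mathbb G$. A walk from $a$ to $b$ contributes $\bar u_au_b$, times a factor $r_y$ for each visit to $y$ and a factor $c_p$ for each step $p$. Consider in $(u^*Ru)^j$ the monomial

$$
\prod_{i=1}^j r_{a_i}r_{v_i}r_{b_i}\,c_{v_i-a_i}\,c_{b_i-v_i}.
$$

Every contributing family of $j$ walks has the prescribed multiset of vertices and, by the choice of the $v_i$, the prescribed multiset of edges. Removing the heads of the edges from the vertices leaves the starting points, which are therefore $a_1,\dots,a_j$. Similarly, the end points are $b_1,\dots,b_j$. So the coefficient is a positive integer multiple of $\prod\bar u_{a_i}u_{b_i}$.

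Let $\partial$ be the derivative belonging to this monomial. The part of degree $2j$ in $c$ is homogeneous of degree $3j$ in $r$. Its derivatives of order $3j$ in $r$ are thus constant and may be evaluated at $r=\mathbf 1$. ∎

With this derivative, define the entire function

$$
\Gamma(\tau)=\partial\,\mathbb E\,e^{-\|u\|_2^2+\tau u^*Ru}.
$$

By Lemma 5, $\Gamma^{(j)}(0)/\kappa$ is the chosen entry of $\mathfrak m_j(\mu)$. The derivatives at $\tau=1$, on the other hand, can be estimated directly.

**Lemma 6.** *For each $l\ge0$, there is a polynomial $p_l$ in the two images, independent of $\mu$, with*

$$
\Gamma^{(l)}(1)=\mathbb E\,p_l,\qquad \big(\mathbb E|p_l|^2\big)^{1/2}\le l!\,\big(C_j(N+C_{\mathrm{in}}^2+l)\big)^{l+5j},
$$

*where $C_j$ depends only on $j$.*

*Proof.* Put $\Lambda=(\tau R)^{-1}\in\mathcal M_*$. For $\Lambda$ close to $I$, integrating out the background gives

$$
\mathbb E\big[\det\Lambda\ e^{\psi^*(I-\Lambda)\psi}\big]=\mathbb E\,e^{-\|u\|_2^2+u^*\Lambda^{-1}u}.
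$$

Let $p_l$ be the derivative $\partial_\tau^l\partial$ of the bracket at $\tau=1$. It is a polynomial in the images, because $\psi^*(I-\Lambda)\psi$ is linear in them and vanishes at the base point. The Gaussian tails of $\psi$ justify differentiating under the expectation.

If the differentiated variables move by at most $\delta\le1/4$, then

$$
\|\Lambda-I\|_{2\to2}\le 7j\delta.\tag{6.1}
$$

For $\delta^{-1}=7j(N+\|\psi\|_2^2)$, the bracket therefore has modulus at most $e$. Cauchy's estimate gives $|p_l|\le e\,l!\,(5j)!\,\delta^{-l-5j}$. The claim follows from $\mathbb E\|\eta\|_2^{2k}\le(N+k)^k$. ∎

**Theorem 3.** *Let Assumption 2 hold, and let $j\geq1$, $N>72j^3$ and $0<\varepsilon<1$. There is a constant $C=C(j,C_{\mathrm{in}})$ such that $m\ge N^{C\log(2/\varepsilon)}$ samples suffice to estimate each entry of $\mathfrak m_j(\mu)$ with root mean square error at most $\varepsilon$, uniformly in $\mu$.*

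*Proof.* The constant $C$ may change from line to line. By (6.1) with $\delta=1/(14j)$, we have $\|R\|_{2\to2}\le2$ on a polydisc, so $|\Gamma(\tau)|\le Ce^{2C_{\mathrm{in}}^2|\tau|}$. Cauchy's estimate on the circle $|\tau-1|=l$ gives $|\Gamma^{(l)}(1)|\le l!\,(C/l)^l$.

In the series

$$
\Gamma^{(j)}(0)=\sum_{l\ge j}\frac{(-1)^{l-j}}{(l-j)!}\,\Gamma^{(l)}(1),
$$

keep the terms with $l\le k$ and replace each $\Gamma^{(l)}(1)$ by the sample mean of $p_l$. The bias is at most $(C/k)^k$. By Lemma 6, the standard deviation is at most $(CNk)^{Ck}/\sqrt m$. We can choose $k\ge\max(j,3)$ with bias at most $\varepsilon/2$ and $k\log k\le C\log(2/\varepsilon)$. The stated $m$ then makes the standard deviation at most $\varepsilon/2$. ∎

For a unitary dictionary and independent coefficients, the series can be replaced by a finite sum. Let $u=\Phi z$, and define the risk of a reconstruction map $h$ by

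$$
\mathcal L_\Phi(h)=\mathbb E\min_{|\omega|=1}\big\|h(g_0,g_{t_*})-\omega\,\Phi z\big\|_2 ,
$$

where the images are those of $\Phi z+\eta$. For a given $\Phi$, this risk can be evaluated by simulation.

**Theorem 4.** *Let Assumption 2 hold with $N>576$ and $u=\Phi_0z$, where $\Phi_0$ is an arbitrary unitary matrix. Let the entries of $z$ be independent with a known, bounded, rotation-invariant law $\nu$ satisfying $0<\mathbb P(z_1\ne0)\le1/2$. There are a constant $C=C(\nu)$ and a polynomial-time randomized estimator $\hat\Phi$, using only the images, such that with probability at least $1-\alpha$,*

$$
\sup_h\big|\mathcal L_{\Phi_0}(h)-\mathcal L_{\hat\Phi}(h)\big|\le(1+C_{\mathrm{out}})\,\frac{N^{C}}{\alpha^2\sqrt m}.
$$

*The supremum is over all measurable $h$ with $\|h\|_2\le C_{\mathrm{out}}$. It includes the networks of [1] at every depth.*

*Proof.* Take $j=2$. Let $Z(\tau)=\mathbb Ee^{(\tau-1)|z_1|^2}$, and let $\mathbb E_\tau$ denote expectation for independent entries with law $e^{(\tau-1)|z_1|^2}d\nu/Z(\tau)$. Put $\nu_k(\tau)=\mathbb E_\tau|z_1|^{2k}$. Since $\|u\|_2=\|z\|_2$,

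$$
\tilde\Gamma(\tau):=Z(\tau)^{-N}\Gamma(\tau)=\partial\,\mathbb E_\tau\,e^{\tau u^*(R-I)u}.
$$

The derivative $\partial$ has order ten, and $R-I$ vanishes at the base point. So only the powers up to ten in the exponential series contribute. By independence and rotation invariance, $\tilde\Gamma$ lies in

$$
\mathcal V=\operatorname{span}\Big\{\prod_i\tau^{k_i}\nu_{k_i}(\tau):\ k_i\ge1,\ \sum_ik_i\le10\Big\}.
$$

This finite-dimensional space of analytic functions on $\mathbb R$ depends only on $\nu$. The derivatives at $\tau=1$ separate its elements, so those of order at most some $l_0(\nu)$ span its dual. In particular, $\tilde\Gamma(0)$, $\tilde\Gamma'(0)$ and $\tilde\Gamma''(0)$ are fixed linear combinations of these derivatives. Leibniz' rule and $Z(1)=1$ now yield

$$
\kappa\,\mathbb E_0\big[\bar u_{a_1}u_{b_1}\bar u_{a_2}u_{b_2}\big]=Z(0)^{-N}\,\Gamma''(0)=\sum_{l\le l_0}\beta_l\,\Gamma^{(l)}(1),
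$$

where the $\beta_l$ depend only on $\nu$ and $N$, and $|\beta_l|\le N^C$. We may take $C_{\mathrm{in}}^2\le CN$. By Lemma 6, all these fourth moments are then estimated with root mean square error $N^C/\sqrt m$. Only derivatives of bounded order occur, so the computation takes polynomial time.

The next step is the standard diagonalization of a fourth-order cumulant, cf. [3]. Write $\nu_k=\nu_k(0)$, and let $\phi_i$ be the columns of $\Phi_0$. For Hermitian $H$,

$$
\mathbb E_0\big[(u^*Hu)\,uu^*\big]-\nu_1^2\big(H+\operatorname{tr}(H)I\big)=(\nu_2-2\nu_1^2)\sum_i(\phi_i^*H\phi_i)\,\phi_i\phi_i^* .
$$

Under $\mathbb E_0$, the probability of $z_1\ne0$ is strictly below $1/2$. Hence $\nu_2-2\nu_1^2>0$ by the Cauchy–Schwarz inequality.

Draw $H$ independently from the Gaussian unitary ensemble. The numbers $\phi_i^*H\phi_i$ are independent standard Gaussians, so their gaps exceed $\alpha/N^2$ with probability at least $1-\alpha/2$. By Markov's inequality, the Hermitian part of our estimate of the left side has error at most $N^C/(\alpha\sqrt m)$ with probability at least $1-\alpha/2$. Let $\hat\Phi$ be an orthonormal eigenbasis of this matrix. Eigenvectors move by at most a constant times the perturbation divided by the gap [5]. After reordering columns and changing their phases, we thus have

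$$
\|\hat\Phi-\Phi_0\|_F\le\frac{N^C}{\alpha^2\sqrt m}.
$$

These changes do not affect the law of $\hat\Phi z$.

Finally, condition on $z$. The Gaussian laws of $\Phi_0z+\eta$ and $\hat\Phi z+\eta$ have total variation distance at most $\|(\hat\Phi-\Phi_0)z\|_2$. The loss is bounded by $C_{\mathrm{in}}+C_{\mathrm{out}}$ and is $1$-Lipschitz in the target wave. Therefore

$$
\big|\mathcal L_{\Phi_0}(h)-\mathcal L_{\hat\Phi}(h)\big|\le(1+C_{\mathrm{in}}+C_{\mathrm{out}})\,C_{\mathrm{in}}\,\|\hat\Phi-\Phi_0\|_F
$$

for every $h$, which proves the claim. ∎

**Remark 3.** The order $N-2$ in Theorem 2 and the number of images in Corollary 1 are optimal. We make no such claim for the sample sizes. The exponents in Theorems 3 and 4 are large, and they depend on the strength of the specimen wave relative to the background. Remark 2 shows that the moments cannot be recovered uniformly as the background disappears.

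Theorem 4 allows a sparsity proportional to $N$, and it removes both the ground truth and the depth from the bound of [1]. In exchange, it assumes a known coefficient law and has a worse dependence on $N$. Apertures, partial coherence and explicit sample bounds at general defocus are not covered by our arguments.
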